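# A MARTINGALE EMBEDDING AND A SELF-NORMALIZED EXPONENTIAL INEQUALITY FOR ASSOCIATED VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The usual exponential inequalities for positively associated variables need light tails and lose strength when the covariances decrease slowly. We prove a self-normalized inequality, with the exact Gaussian constant, for every countable family of square integrable associated variables with summable covariances. The variances are replaced by random variables $W_i$, the same for all choices of weights, with means $\sum_j\operatorname{Cov}(X_i,X_j)$. These means are optimal for finite families and for stationary sequences. The proof rests on a structure theorem: every centered square integrable associated vector is a conditional expectation of independent Brownian motions taken at random times with those means. For centered, nondegenerate, stationary associated sequences with summable covariances, we deduce the exact first order growth of the maximum of the periodogram, and we show that the Marcus–Pisier condition for continuity of random Fourier series remains necessary and sufficient.

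KEYWORDS: association, exponential inequalities, self-normalization, Skorokhod embedding, random Fourier series.

AMS SUBJECT CLASSIFICATION (2020): 60E15, 60G44, 60F15, 42A61.

## 1. Introduction

Exponential inequalities are valuable mainly because they control many sums at once, which is how they produce uniform and almost sure convergence rates. For associated variables, introduced by Esary, Proschan, Walkup [12], such an inequality was proved by Ioannides, Roussas [15] in the bounded case. Oliveira [19] replaced boundedness by the existence of Laplace transforms. He compared blocks of truncated variables with independent blocks through an inequality of Dewan, Prakasa Rao [10], whose error term grows exponentially with the number of summands. Improvements were given by Xing, Yang, Liu [25], among others, and Doukhan, Neumann [11] treated a wider class of weakly dependent sequences. In these results the tails are light, and the quality of the bound depends on how fast the covariances decrease.

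The central limit theorem asks for much less. Newman [18] proved it for stationary associated sequences under the sole condition $\sigma^2=\sum_j\operatorname{Cov}(X_0,X_j)<\infty$. Under this condition an exponential inequality of the usual form is false, even for bounded variables (see section 5). Martingales present the same difficulty, and there the remedy is to let the variance be random, as in Freedman [13] and de la Peña, Klass, Lai [8]. An associated family, however, comes with no quadratic variation.

This article shows that a substitute always exists. If the $X_i$ are centered, square integrable and associated, with $\chi_i=\sum_j\operatorname{Cov}(X_i,X_j)<\infty$, there are variables $W_i\ge0$ with $\mathbb EW_i=\chi_i$ such that
$$\mathrm P\Big(\sum a_iX_i\ge x,\ \sum a_i^2W_i\le v\Big)\le e^{-x^2/(2v)}$$
for all $x,v>0$ and all finitely supported weights. The point is that the $W_i$ do not depend on the weights. In the stationary case $W_1+\dots+W_n=(\sigma^2+o(1))n$ almost surely, so all sums with weights bounded by one have Gaussian tail bounds outside a single event of small probability. The $W_i$ are not explicit and we give no rate for the probability of that event. The applications need neither.

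The inequality follows from a Skorokhod embedding for finite associated families: $X_i=\mathbb E(B_i(T_i)\mid X)$, where the $B_i$ are independent Brownian motions and $\mathbb ET_i=\chi_i$. Thus every convex function of $X$ is dominated in mean by the same function of a system of orthogonal martingales. This plays for positive association the role that Shao's comparison theorem [22] plays for negative association.

We apply these results to centered stationary associated sequences with $0<\sigma^2<\infty$. First, $\max_t|\sum_{k\le n}X_ke^{\mathrm ikt}|$ is equivalent in probability to $\sigma\sqrt{n\log n}$. Results of this kind go back to Salem, Zygmund [21] for random signs and to An, Chen, Hannan [1] for linear processes. Second, $\sum a_kX_ke^{\mathrm ikt}$ almost surely represents a continuous function exactly when the series with independent random signs does. For independent coefficients this is the theorem of Marcus, Pisier [17]. We know of no earlier version of these results under Newman's condition alone.

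Several ingredients are borrowed. The comparison with independent variables is in the line of Newman [18], Denuit, Dhaene, Ribas [9] and Christofides, Vaggelatou [7]. The envelope used to produce martingales follows the method of Burkholder [5] and Aumann, Hart [3]. The closest duality result we know is that of Bołbotowski, Bouchitté [4], which relates functions whose Hessian is bounded in operator norm to common majorants in the convex order. Here only the diagonal of the Hessian is bounded, and the dual objects are orthogonal martingales. The link with association is that, for a convex function, a bound on the diagonal also bounds the mixed derivatives.

Section 2 fixes the notation and collects some tools. Section 3 studies a class of convex functions, and section 4 uses it to construct the embedding. Section 5 proves the exponential inequality and its optimality, and section 6 contains the applications.

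## 2. Definitions, auxiliary results and notation

A countable family $(X_i)_{i\in I}$ is associated if any two coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance, provided it exists. Independent variables are associated, and so are nondecreasing functions of associated variables. For a square integrable associated family put
$$\chi_i=\sum_{j\in I}\operatorname{Cov}(X_i,X_j),\qquad \rho_i=\sum_{j\in I,\,j\ne i}\operatorname{Cov}(X_i,X_j).$$
We write $\overline Y=Y-\mathbb EY$, and $X^*$ denotes a family of independent variables with the same one-dimensional laws as $X$. The first lemma is a form of Newman's covariance inequality [18].

**Lemma 2.1.** *Let $X_1,\dots,X_n,U$ be associated and square integrable, and suppose $|f(x)-f(y)|\le\sum_jL_j|x_j-y_j|$. Then*
$$|\operatorname{Cov}(f(X),U)|\le\sum_jL_j\operatorname{Cov}(X_j,U),\qquad \operatorname{Var}f(X)\le\sum_jL_j^2\chi_j,$$
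*where $\chi_j$ refers to $X=(X_1,\dots,X_n)$.*

*Proof:* With $\ell(x)=\sum L_jx_j$, both $\ell+f$ and $\ell-f$ are nondecreasing. Their covariances with $U$ are nonnegative, which gives the first bound. Their covariance with each other is nonnegative, so $\operatorname{Var}f(X)\le\operatorname{Var}\ell(X)$. Now use $2L_iL_j\le L_i^2+L_j^2$. ∎

Let $\varphi_1,\varphi_2,\dots$ enumerate the maxima of finitely many affine functions on $\mathbb R^n$ with rational coefficients.

**Lemma 2.2** (Strassen [23])**.** *Let $\mu,\lambda$ be laws on $\mathbb R^n$ with finite first moments and $\int\varphi_l\,d\mu\le\int\varphi_l\,d\lambda$ for every $l$. Then there are vectors $X$ and $Y$ with laws $\mu$ and $\lambda$ such that $X=\mathbb E(Y\mid X)$.*

The usual hypothesis involves all convex functions. It follows from this one by approximating the coefficients and then using monotone convergence.

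**Lemma 2.3** (Komlós [16])**.** *Given countably many sequences of random variables, each bounded in $L^1$, there is a common subsequence along which the Cesàro means of each of them converge almost surely.*

Komlós' theorem treats one sequence and is inherited by further subsequences, so a diagonal argument gives this form.

By an *orthogonal martingale* we mean a continuous $L^2$-bounded martingale $M=(M_1,\dots,M_n)$ with $M(0)=0$ and $\langle M_i,M_j\rangle=0$ for $i\ne j$. We always put $T_i=\langle M_i\rangle(\infty)$, so that $\mathbb ET_i=\mathbb EM_i(\infty)^2$. An *initial vector* for $M$ is a vector $Z$ measurable with respect to the $\sigma$-field at time $0$. We say that $M$ has *unit speed* if $\sum_i\langle M_i\rangle(t)=\min(t,\sum_iT_i)$.

The next lemma is the usual exponential supermartingale bound, in matrix form (compare Tropp [24]).

**Lemma 2.4.** *Let $M$ be an orthogonal martingale with initial vector $Z$. For Hermitian $p\times p$ matrices $A_1,\dots,A_n$,*
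$$\mathbb E\operatorname{tr}\exp\Big(\sum_i(Z_i+M_i(\infty))A_i-\frac12\sum_iT_iA_i^2\Big)\le\mathbb E\operatorname{tr}\exp\Big(\sum_iZ_iA_i\Big).$$

*Proof:* In an orthonormal eigenbasis of a Hermitian matrix $H$, with eigenvalues $\lambda_q$, the second derivative of $\operatorname{tr}\exp$ at $H$ in the direction $A$ is
$$\sum_{q,r}|A_{qr}|^2\int_0^1e^{s\lambda_q+(1-s)\lambda_r}\,ds.$$
It lies between $0$ and $\operatorname{tr}(A^2e^H)$. In particular $\operatorname{tr}\exp$ is convex. By Itô's formula and orthogonality,
$$\operatorname{tr}\exp\Big(\sum(Z_i+M_i(t))A_i-\frac12\sum\langle M_i\rangle(t)A_i^2\Big)$$
is a nonnegative local supermartingale. Fatou's lemma concludes the proof. ∎

## 3. Controlling the convex functions

For $b\in(0,\infty)^n$ let $\mathcal C(b)$ be the class of convex Lipschitz functions $F$ on $\mathbb R^n$ such that
$$F(x+he_i)+F(x-he_i)-2F(x)\le b_i^2h^2\tag{1}$$
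for all $x$, $h$ and $i$, where $e_1,\dots,e_n$ is the canonical basis.

**Lemma 3.1.** *Let $X=(X_1,\dots,X_n)$ be associated and square integrable, and $F\in\mathcal C(b)$. Then*
$$|\mathbb EF(X)-\mathbb EF(X^*)|\le\frac12\sum_ib_i^2\rho_i,\qquad \mathbb EF(X)\le F(\mathbb EX)+\frac12\sum_ib_i^2\chi_i.\tag{2}$$

*Proof:* Convolution with a smooth compactly supported density preserves $\mathcal C(b)$, and such convolutions approximate $F$ uniformly. So we may assume $F$ smooth. Its Hessian is positive semidefinite with $\partial_{ii}F\le b_i^2$, hence $|\partial_{jk}F|\le b_jb_k$.

Take $X^*$ independent of $X$ and replace $X_n,\dots,X_1$ by $X_n^*,\dots,X_1^*$, one at a time. When replacing $X_k$, condition on $X^*_{k+1},\dots,X^*_n$, put $Y=(X_1,\dots,X_{k-1})$, and write $f(y,t)$ for $F$ as a function of its first $k$ arguments. We have
$$f(Y,X_k)-f(Y,X_k^*)=\int\partial_tf(Y,t)\big(I_{\{X_k>t\}}-I_{\{X_k^*>t\}}\big)\,dt,$$
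so Fubini's theorem gives
$$\mathbb Ef(Y,X_k)-\mathbb Ef(Y,X_k^*)=\int\operatorname{Cov}\big(\partial_tf(Y,t),I_{\{X_k>t\}}\big)\,dt.$$
By Lemma 2.1 and Hoeffding's formula, the modulus of this is at most
$$\sum_{j<k}b_jb_k\int\operatorname{Cov}(X_j,I_{\{X_k>t\}})\,dt=\sum_{j<k}b_jb_k\operatorname{Cov}(X_j,X_k).$$
Summing over $k$ and using $2b_jb_k\le b_j^2+b_k^2$ proves the first inequality.

Replacing the $X_i^*$ by their means, one at a time, Taylor's formula gives $\mathbb EF(X^*)\le F(\mathbb EX)+\frac12\sum b_i^2\operatorname{Var}X_i$. The second inequality follows. ∎

Every convex Lipschitz function has a majorant in $\mathcal C(b)$ whose values are approached by orthogonal martingales, in the following sense.

**Lemma 3.2.** *Let $\varphi$ be convex and Lipschitz, $b\in(0,\infty)^n$, and $\nu$ a law with finite second moment. There is $F\in\mathcal C(b)$ such that $F\ge\varphi$ and*
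$$\int F\,d\nu\le\sup\Big\{\mathbb E\varphi(Z+M(\infty))-\frac12\sum_ib_i^2\,\mathbb ET_i\Big\},\tag{3}$$
*the supremum being over unit speed orthogonal martingales with an initial vector $Z$ of law $\nu$.*

*Proof:* Let $(i_k,h_k)$, $k\ge1$, list infinitely often each pair formed by an index and a positive rational. Put $F_0=\varphi$ and
$$F_k(x)=\max\Big\{F_{k-1}(x),\ \tfrac12\big[F_{k-1}(x+h_ke_{i_k})+F_{k-1}(x-h_ke_{i_k})-b_{i_k}^2h_k^2\big]\Big\}.$$
These functions are convex, increase with $k$, and have Lipschitz constant at most that of $\varphi$. Choose $c$ with $\varphi(x)\le c+\frac12\sum b_i^2x_i^2$. The recursion leaves this quadratic function unchanged, so it bounds every $F_k$. Hence $F=\lim F_k$ is finite, convex and Lipschitz. Passing to the limit in the recursion gives (1) for rational $h$, and then for all $h$ by continuity.

Fix $k$ and take a Brownian motion independent of $Z$. Start at $Z$ and go through the stages $l=k,k-1,\dots,1$. If the current position $x$ satisfies $F_l(x)=F_{l-1}(x)$, pass at once to the next stage. Otherwise let coordinate $i_l$ follow the increments of the Brownian motion until it has moved by $\pm h_l$, keeping the other coordinates fixed. The two signs are equally likely and the mean duration is $h_l^2$.

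The displacement from $Z$ is a unit speed orthogonal martingale. By induction on the stages, the expression in braces in (3) equals $\int F_k\,d\nu$ for this martingale. Monotone convergence gives (3). ∎

## 4. Constructing the martingales

We now show that inequalities such as (2) are enough to produce an embedding. Association plays no part in this step.

**Lemma 4.1.** *Let $\mu,\nu$ be laws on $\mathbb R^n$ with finite second moments, and $v_1,\dots,v_n\ge0$. Suppose that, for every $b\in(0,\infty)^n$ and $F\in\mathcal C(b)$,*
$$\int F\,d\mu\le\int F\,d\nu+\frac12\sum_ib_i^2v_i.\tag{4}$$
*Then some probability space carries a vector $X$ of law $\mu$ and an orthogonal martingale $M$ with initial vector $Z$ of law $\nu$, such that*
$$X=\mathbb E(Z+M(\infty)\mid X),\qquad\mathbb ET_i\le v_i,\quad i=1,\dots,n.$$

*Proof:* We first satisfy finitely many constraints approximately. Fix $k$. Let $K\subset\mathbb R^{k+n}$ be the set of vectors $(y,u)$ given by
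$$y_l=\int\varphi_l\,d\mu-\mathbb E\varphi_l(Z+M(\infty))\quad(l\le k),\qquad u_i=\mathbb ET_i-v_i\quad(i\le n),$$
where $(Z,M)$ ranges over the pairs allowed in (3). This set is convex, because one may choose between two pairs by tossing a coin at time $0$.

Suppose $K$ does not meet $(-\infty,1/k)^{k+n}$. By separation there are $\alpha_l,\beta_i\ge0$, with total sum one, such that $\sum\alpha_ly_l+\sum\beta_iu_i\ge1/k$ on $K$. Since $u_i\ge-v_i$, we may replace each $\beta_i$ by a slightly larger number $b_i^2/2>0$ and keep the lower bound $1/(2k)$. Apply Lemma 3.2 to $\varphi=\sum\alpha_l\varphi_l$. The resulting $F$ satisfies
$$\int F\,d\mu\ge\int\varphi\,d\mu\ge\int F\,d\nu+\frac12\sum_ib_i^2v_i+\frac1{2k},$$
contradicting (4). So there is a pair $(Z^k,M^k)$ for which all $y_l$ and $u_i$ are less than $1/k$.

Now let $k\to\infty$. Put $\Gamma_i^k=\langle M_i^k\rangle$ and $\tau^k=\sum_iT_i^k$. The $\Gamma_i^k$ are 1-Lipschitz, so the Burkholder–Davis–Gundy inequality gives $\mathbb E|M_i^k(t)-M_i^k(s)|^4\le C(t-s)^2$. Also $\mathbb E\tau^k\le n+\sum v_i$. Therefore $(Z^k,M^k,\Gamma^k,\tau^k)$ is tight, with the topology of locally uniform convergence for the paths. By Skorokhod's representation theorem we may assume that a subsequence converges almost surely to some $(Z,M,\Gamma,\tau)$.

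The fourth moment bound gives uniform integrability at fixed times. Hence $M_i$ and $M_iM_j-\delta_{ij}\Gamma_i$ are martingales in the filtration generated by $Z$, $M$ and $\Gamma$. The paths $M^k,\Gamma^k$ are constant after $\tau^k$, and $\tau^k\to\tau<\infty$. Thus their terminal values converge almost surely to those of $M,\Gamma$. Fatou's lemma gives $\mathbb E\Gamma_i(\infty)\le v_i$, so $M$ is an orthogonal martingale with $\mathbb ET_i\le v_i$.

The vectors $Z^k+M^k(\infty)$ are bounded in $L^2$, so in the limit $\int\varphi_l\,d\mu\le\mathbb E\varphi_l(Z+M(\infty))$ for every $l$. Enlarge the space and generate $X$ from $Z+M(\infty)$ using the conditional law supplied by Lemma 2.2. ∎

Combining this with Lemma 3.1 gives the structure theorem.

**Theorem 4.2.** *Let $X=(X_1,\dots,X_n)$ be associated and square integrable. Each of the following can be realized, on a suitable probability space, with an orthogonal martingale $M$:*

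*(i) $\overline X=\mathbb E(M(\infty)\mid X)$ and $\mathbb ET_i=\chi_i$;*

*(ii) $X=\mathbb E(X^*+M(\infty)\mid X)$, with initial vector $X^*$ and $\mathbb ET_i=\rho_i$;*

*(iii) $X^*=\mathbb E(X+M(\infty)\mid X^*)$, with initial vector $X$ and $\mathbb ET_i\le\rho_i$.*

*Proof:* Lemmas 3.1 and 4.1 give the three representations, with the stated values as upper bounds for $\mathbb ET_i$. In (i), conditioning decreases variance, so
$$\sum\chi_i=\operatorname{Var}\sum X_i\le\operatorname{Var}\sum M_i(\infty)=\sum\mathbb ET_i\le\sum\chi_i.$$
This forces $\mathbb ET_i=\chi_i$ for every $i$. The same argument applies to (ii), since $\sum(X_i^*+M_i(\infty))$ has variance $\sum(\operatorname{Var}X_i+\mathbb ET_i)$. ∎

By Knight's theorem [20, Chapter V], on an extension of the space $M_i(\infty)=B_i(T_i)$ with independent Brownian motions $B_i$. This is the form announced in the introduction. The equality of variances in the proof shows that, in (i), the total sum is embedded exactly: $\sum\overline X_i=\sum M_i(\infty)$. For the individual coordinates the conditional expectation cannot in general be removed, since the $M_i(\infty)$ are uncorrelated.

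## 5. Main result

We now pass to infinite families and to nonlinear summands. The latter are handled by cutting each variable into monotone pieces, a refinement of the truncation used in [19].

**Theorem 5.1.** *Let $(X_i)_{i\in I}$ be a countable family of square integrable associated variables with $\chi_i<\infty$ for every $i$. There are nonnegative measurable functions $W_i$ and $V_i$ of this family, with*
$$\mathbb EW_i=\chi_i,\qquad\mathbb EV_i=\rho_i,$$
*such that the following hold, with sums and products over any finite subset of $I$.*

*(a) For all functions $g_i:\mathbb R\to\mathbb R$ with Lipschitz constants at most $L_i$,*
$$\mathbb E\exp\Big(\sum\overline{g_i(X_i)}-\frac12\sum L_i^2W_i\Big)\le1.\tag{5}$$
*Consequently, for all $x,v>0$,*
$$\mathrm P\Big(\sum\overline{g_i(X_i)}\ge x,\ \sum L_i^2W_i\le v\Big)\le\exp\Big(-\frac{x^2}{2v}\Big).\tag{6}$$

*(b) For all $p\ge1$ and Hermitian $p\times p$ matrices $A_i$,*
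$$\mathbb E\operatorname{tr}\exp\Big(\sum\overline X_iA_i-\frac12\sum W_iA_i^2\Big)\le p.\tag{7}$$

*(c) For all real $a_i$, the right side being possibly infinite,*
$$\mathbb E\exp\Big(\sum a_iX_i-\frac12\sum a_i^2V_i\Big)\le\prod\mathbb Ee^{a_iX_i}.\tag{8}$$

*If $I=\mathbb Z$ and the sequence is strictly stationary, one may take $W_i=w((X_{i+j})_{j\in\mathbb Z})$ for a single function $w$, and likewise for $V_i$.*

*Proof:* It suffices to obtain $\mathbb EW_i\le\chi_i$ and $\mathbb EV_i\le\rho_i$, since adding nonnegative constants to $W_i$ and $V_i$ preserves the inequalities.

Take finite sets $I_m$ increasing to $I$. The points of $2^{-m}\mathbb Z\cap[-m,m]$ cut the line into finitely many intervals $D_l$. For $i\in I_m$ put
$$X_{il}=\int_0^{X_i}I_{D_l}(t)\,dt.$$
These variables are associated and $\sum_lX_{il}=X_i$. Apply Theorem 4.2(i) to them. Let $U_{il}$ be the conditional expectation of $T_{il}$ given the whole vector $(X_{il})$. It is a function of that vector, so it is defined on the original space. Lemma 2.4 and the conditional Jensen inequality give
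$$\mathbb E\operatorname{tr}\exp\Big(\sum_{i,l}\overline X_{il}A_{il}-\frac12\sum_{i,l}U_{il}A_{il}^2\Big)\le p$$
for all Hermitian $p\times p$ matrices $A_{il}$.

Set $W_i^m=\sum_lU_{il}$ for $i\in I_m$, and $W_i^m=0$ otherwise. For $i\in I_m$,
$$\mathbb EW_i^m=\sum_{j\in I_m}\operatorname{Cov}(X_i,X_j)\le\chi_i.$$
For sums over subsets of $I_m$, the choice $A_{il}=A_i$ gives (7) with $W^m$ in place of $W$. If each $g_i$ is affine on each $D_l$, taking $p=1$ and $A_{il}$ equal to the slopes gives (5) with $W^m$.

The grids are nested, so each of these inequalities holds for all large $m$. Their left sides are convex in $W$. Let $W_i$ be the Cesàro limits given by Lemma 2.3; discarding finitely many initial terms does not change them. By Fatou's lemma, $\mathbb EW_i\le\chi_i$ and all these inequalities hold for $W$.

A general $g_i$ is the pointwise limit of its piecewise linear interpolants on the grids, extended as constants outside $[-m,m]$. These are $L_i$-Lipschitz and bounded in modulus by $|g_i(0)|+L_i|x|$. Their means therefore converge, and Fatou's lemma gives (5). To get (6), multiply the $g_i$ by $x/v$ and use Markov's inequality.

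For (8), apply Theorem 4.2(ii) to $(X_i)_{i\in I_m}$ and let $V_i^m$ be the conditional expectation of $T_i$ given this vector. Lemma 2.4 with $p=1$ and $Z=X^*$, followed by Jensen's inequality, gives (8) for $V^m$. Pass to the limit as above.

In the stationary case work on the sequence space, with the shift $\theta$ satisfying $X_i\circ\theta=X_{i+1}$. If $(W_i)$ satisfies (5) and (7), so does $(W_{i+k}\circ\theta^{-k})_i$ for every $k$. By convexity so does
$$\widetilde W_i^N=\frac1N\sum_{k=1}^NW_{i+k}\circ\theta^{-k}.$$
Moreover $\mathbb E|\widetilde W_i^N-\widetilde W_0^N\circ\theta^i|\le2|i|\chi_0/N$. One more use of Lemma 2.3 and Fatou's lemma gives a family satisfying (5) and (7), with means at most $\chi_0$ and $\widetilde W_i=\widetilde W_0\circ\theta^i$. The same argument applies to $V$. ∎

Inequality (8) is a counterpart of the comparison of Laplace transforms in [10] on which [19] is based. The exponentially large error term has become a random correction in the exponent, and this correction vanishes for independent variables.

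The means of the $W_i$ cannot be improved, as the next statement shows.

**Proposition 5.2.** *Let $S$ be centered and square integrable, and $V\ge0$ integrable. If $\mathbb E\exp(\lambda S-\lambda^2V/2)\le1$ for all $\lambda>0$, then $\mathbb ES^2\le\mathbb EV$.*

*Consequently, if (5) holds for a finite square integrable associated family with some $W_i\ge0$, then $\sum\mathbb EW_i\ge\sum\chi_i$. For a stationary square integrable associated sequence, there are $W_i\ge0$ with bounded means satisfying (5) if and only if $\sigma^2=\sum_j\operatorname{Cov}(X_0,X_j)<\infty$, and the least possible bound on the means is $\sigma^2$.*

*Proof:* With $u=\lambda S-\lambda^2V/2$ we have $\mathbb E(e^u-1-u)\le\lambda^2\mathbb EV/2$. The integrand is nonnegative, so dividing by $\lambda^2$ and applying Fatou's lemma as $\lambda\to0$ gives $\mathbb ES^2\le\mathbb EV$. Now take $S=\sum\overline X_i$ and $V=\sum W_i$. In the stationary case use that $n^{-1}\operatorname{Var}(X_1+\dots+X_n)\to\sigma^2$, whether $\sigma^2$ is finite or not. ∎

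Note that the $W_i$ cannot be replaced by a constant, even for indicators. Select each interval of $l$ consecutive integers independently with probability $l^{-5}/2$, for every $l\ge1$, and let $X_i$ indicate that $i$ is covered. This sequence is stationary and associated, and $\mathbb EX_0<1$. The covariance of $X_0$ and $X_n$ is at most the probability that one selected interval covers both points, which is $O(n^{-3})$. Yet $\mathrm P(X_1=\dots=X_n=1)\ge n^{-5}/2$.

## 6. Consequences for stationary sequences

Throughout this section we assume:

**(A)** $(X_k)_{k\in\mathbb Z}$ is strictly stationary, associated, centered and square integrable, and $0<\sigma^2=\sum_k\operatorname{Cov}(X_0,X_k)<\infty$.

Every Lipschitz function of finitely many coordinates is a difference of nondecreasing Lipschitz functions. Since the covariances tend to zero, Lemma 2.1 then shows that the shift is mixing, in the sense of ergodic theory. So the stationary sequence $(W_k)$ of Theorem 5.1 is mixing. The uniform Wiener–Wintner theorem (see Assani [2]) states that a weakly mixing, integrable, centered stationary sequence $(\xi_k)$ satisfies $\sup_t|\sum_{k=1}^n\xi_ke^{\mathrm ikt}|=o(n)$ almost surely. Therefore
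$$\sup_t\Big|\sum_{k=1}^n(W_k-\sigma^2)e^{\mathrm ikt}\Big|=o(n)\quad\text{almost surely.}\tag{9}$$
The first consequence only needs $t=0$, that is, the ergodic theorem.

**Corollary 6.1.** *Assume (A). Let $g_{n,l,k}$, for $k\le n$ and $1\le l\le K_n<\infty$, be arbitrary 1-Lipschitz functions. Then, almost surely,*
$$\limsup_{n\to\infty}\frac1{\sqrt{2n\log(nK_n)}}\max_{l\le K_n}\Big|\sum_{k=1}^n\overline{g_{n,l,k}(X_k)}\Big|\le\sigma.$$

*Proof:* Fix $\delta>0$. Apply (6) with $v=(\sigma^2+\delta)n$ and $x^2=2(1+\delta)v\log(nK_n)$. The resulting bounds $2K_n(nK_n)^{-1-\delta}$ are summable, and almost surely $\sum_{k\le n}W_k\le v$ for large $n$. Use the Borel–Cantelli lemma and let $\delta\to0$. ∎

For trigonometric weights we can also prove a matching lower bound.

**Theorem 6.2.** *Assume (A) and let $H_n=\max_t|\sum_{k=1}^nX_ke^{\mathrm ikt}|$. Then $H_n/\sqrt{n\log n}$ converges to $\sigma$ in probability, and its upper limit equals $\sigma$ almost surely.*

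*Proof:* We begin with the upper bound. Fix $\delta\in(0,1)$ and put $s^2=\sigma^2+\delta$ and $n_j=\lfloor(1+\delta)^j\rfloor$. By Bernstein's inequality for trigonometric polynomials, there is an integer $C_\delta$ such that $H_n$ is at most $1+\delta$ times the maximum of $\sum_{k\le n}X_k\cos(kt+\phi)$ over $C_\delta n$ equally spaced values of $t$ and $C_\delta$ equally spaced values of $\phi$. Moreover,
$$\sum_{k\le n}W_k\cos^2(kt+\phi)\le\frac12\sum_{k\le n}W_k+\frac12\Big|\sum_{k\le n}W_ke^{2\mathrm ikt}\Big|.$$
By (9), almost surely for large $n$, this is at most $s^2n$ for all $t$, and at most $s^2n/2$ when $|\sin t|\ge(\log n)/n$. Only $O(\log n)$ grid points fail the last condition. With $x^2=(1+\delta)s^2n\log n$, the corresponding bounds (6) add up to $O(n^{-\delta}+n^{-1/2}\log n)$, which is summable along $n_j$.

For $n_j<n\le n_{j+1}$, discretize in the same way the sums over $n_j<k\le n$. This gives $O(n_j^2)$ sums in all. Almost surely $\sum_{n_j<k\le n_{j+1}}W_k\le\delta s^2n_j$ for large $j$. With $x^2=6\delta s^2n_j\log n_j$, the bounds (6) add up to $O(1/n_j)$. By the Borel–Cantelli lemma,
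$$\limsup\frac{H_n}{\sqrt{n\log n}}\le(1+\delta)s\big(\sqrt{1+\delta}+\sqrt{6\delta}\big)$$
almost surely. The right side tends to $\sigma$ as $\delta\to0$.

For the lower bound we smooth the maximum, as in Chatterjee [6]. Let $\Phi(y)=\max_{l\le K}\sum_jc_{lj}y_j$ with $|c_{lj}|\le1$. The function $\lambda^{-1}\log\sum_l\exp(\lambda\sum_jc_{lj}y_j)$ lies between $\Phi$ and $\Phi+\lambda^{-1}\log K$, and belongs to $\mathcal C(b)$ with $b_j^2=\lambda$. Applying Lemma 3.1 and optimizing in $\lambda$, every centered square integrable associated vector $Y$ satisfies
$$\mathbb E\Phi(Y)\le\Big(2\log K\sum_j\chi_j\Big)^{1/2},\qquad|\mathbb E\Phi(Y)-\mathbb E\Phi(Y^*)|\le\Big(2\log K\sum_j\rho_j\Big)^{1/2},\tag{10}$$
where $\chi_j,\rho_j$ refer to $Y$.

Fix $m\ge1$ and $\eta\in(0,1/2)$. Put $N=\lfloor n/m\rfloor$ and
$$Y_j=\sum_{(j-1)m<k\le jm}X_k,\qquad\Phi(y)=\max_{1\le l\le\eta N}\sum_{j=1}^Ny_j\cos\frac{2\pi lj}N.$$
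If $t=2\pi l/(Nm)$ with $l\le\eta N$, and $k$ belongs to block $j$, then $|\cos kt-\cos(2\pi lj/N)|\le2\pi\eta$. The first bound in (10), applied to these differences, gives
$$\mathbb EH_n\ge\mathbb E\Phi(Y)-2\pi\eta\sigma\sqrt{2n\log n}-m\mathbb E|X_0|.$$

As $m\to\infty$, $Y_1/\sqrt m$ converges in law to $N(0,\sigma^2)$ by Newman's theorem [18], and its variance tends to $\sigma^2$. So there are $\varepsilon_m\to0$ and couplings with variables $G_1$ of law $N(0,m\sigma^2)$ such that
$$m\sigma^2-\operatorname{Var}Y_1\le m\varepsilon_m,\qquad\mathbb E(Y_1-G_1)^2\le m\varepsilon_m.$$
The first inequality gives $\rho_j\le m\varepsilon_m$ for the vector $Y$. Let $(Y_j^*,G_j)$ be independent copies of the coupled pair. We have $\Phi(G)\le\Phi(Y^*)+\Phi(G-Y^*)$, and $G-Y^*$ has independent coordinates. The two bounds in (10) therefore give
$$\mathbb E\Phi(Y)\ge\mathbb E\Phi(G)-2\sqrt{2\varepsilon_mn\log n}.$$

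By orthogonality of the cosines, $\Phi(G)$ is the maximum of $\lfloor\eta N\rfloor$ independent $N(0,Nm\sigma^2/2)$ variables. Hence $\mathbb E\Phi(G)\sim\sigma\sqrt{n\log n}$. Letting $n\to\infty$, then $m\to\infty$ and $\eta\to0$, we find $\liminf\mathbb EH_n/\sqrt{n\log n}\ge\sigma$.

Finally $\operatorname{Var}H_n\le n\sigma^2$ by Lemma 2.1, so Chebyshev's inequality gives the lower bound in probability. Together with the almost sure upper bound this proves both assertions. ∎

We turn to random Fourier series. Write $\gamma_k(t)=e^{\mathrm ikt}$, and $|B|$ for the normalized Lebesgue measure of a subset $B$ of the circle. For a complex sequence $a=(a_k)_{k\in\mathbb Z}$ define
$$d_a(t)^2=\sum_k|a_k|^2|\gamma_k(t)-1|^2,\qquad J(a)=\int_0^{2\|a\|_2}\sqrt{\log\frac2{|\{d_a\le r\}|}}\,dr,$$
with $J(a)=\infty$ if $\|a\|_2=\infty$. Let $\epsilon_k$ be independent random signs. Marcus, Pisier [17, Chapter I] proved, with an equivalent form of this integral, that $\sum a_k\epsilon_k\gamma_k$ converges uniformly almost surely if and only if $J(a)<\infty$, and that for finitely supported $a$
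$$C^{-1}J(a)\le R(a):=\mathbb E\Big\|\sum a_k\epsilon_k\gamma_k\Big\|_\infty\le CJ(a).\tag{11}$$
Here and below $C$ denotes absolute constants.

The next lemma combines the method of mixtures of [8] with the averaging argument of Garsia, Rodemich, Rumsey [14].

**Lemma 6.3.** *Let $a$ be finitely supported. For $k$ in its support, let $\xi_k$ be centered and square integrable, and let $W_k\ge0$ satisfy $\mathbb EW_k\le v$. Suppose $\mathbb E\exp(\sum c_k\xi_k-\frac12\sum c_k^2W_k)\le1$ for all real $c_k$. Then*
$$\mathbb E\Big\|\sum a_k\xi_k\gamma_k\Big\|_\infty\le C\sqrt v\,J(a).$$

*Proof:* We may assume $v>0$ and $a\ne0$, and it suffices to treat $P=\operatorname{Re}\sum a_k\xi_k\gamma_k$. Put
$$D(t)^2=\sum|a_k|^2|\gamma_k(t)-1|^2W_k,\qquad\Delta(t)^2=D(t)^2+v\,d_a(t)^2,\qquad Q(s,t)=\frac{(P(s)-P(t))^2}{4\Delta(s-t)^2},$$
with $0/0=0$. Note that $\mathbb E\Delta(t)^2\le2v\,d_a(t)^2$.

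For every real $\lambda$,
$$\mathbb E\exp\big(\lambda(P(s)-P(t))-\lambda^2D(s-t)^2/2\big)\le1.$$
If $y=\sqrt v\,d_a(s-t)>0$, integrating in $\lambda$ against $N(0,y^{-2})$ gives $\mathbb E[y\,e^{2Q(s,t)}/\Delta(s-t)]\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{Q(s,t)}\le\big(\mathbb E\Delta(s-t)/y\big)^{1/2}\le2.$$
If $y=0$ then $Q(s,t)=0$. Hence the average $U$ of $e^{Q(s,t)}$ over all $s,t$ satisfies $\mathbb EU\le2$.

Let $r_l=2^{1-l}\|a\|_2$ and $B_l=\{d_a\le r_l\}$, and let $P_l(t)$ be the average of $P(t+u)$ over $u\in B_l$. Since $|P(t+u)-P(t)|\le d_a(u)(\sum\xi_k^2)^{1/2}$, we have $P_l\to P$ uniformly. As $B_0$ is the whole circle, $P_0$ is the constant term of $P$, and $\mathbb E|P_0|\le\sqrt v\,\|a\|_2$ by Proposition 5.2.

Write $\operatorname{Av}$ for the average over $(u,u')\in B_l\times B_{l-1}$. The Cauchy–Schwarz and Jensen inequalities give
$$|P_l(t)-P_{l-1}(t)|^2\le4\operatorname{Av}\Delta(u-u')^2\cdot\operatorname{Av}Q(t+u,t+u')\le4\operatorname{Av}\Delta(u-u')^2\cdot\log\frac U{|B_l|^2}.$$
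The last expression does not depend on $t$, and $d_a(u-u')\le3r_l$. Using the same two inequalities for the expectation,
$$\mathbb E\|P_l-P_{l-1}\|_\infty\le C\sqrt v\,r_l\sqrt{\log(2/|B_l|)}.$$
The sum of these bounds over $l\ge1$, and also $\sqrt v\,\|a\|_2$, are at most $C\sqrt v\,J(a)$. ∎

The last result uses the embedding in both directions.

**Theorem 6.4.** *Assume (A). There is $c>0$, depending only on the law of the sequence, such that for every finitely supported $a$*
$$cJ(a)\le\mathbb E\Big\|\sum a_kX_k\gamma_k\Big\|_\infty\le C\sigma J(a).\tag{12}$$
*For arbitrary $a$, the series $\sum a_kX_k\gamma_k$ is almost surely the Fourier series of a continuous function if and only if $J(a)<\infty$.*

*Proof:* The upper bound in (12) follows from Theorem 5.1 and Lemma 6.3.

For the lower bound fix $q\ge1$, and let $a^{(r)}$ be the restriction of $a$ to the indices $k\equiv r\pmod q$. Restricting a trigonometric polynomial to these frequencies does not increase its supremum norm, because the restriction is an average of translates multiplied by numbers of modulus one. For the subfamily with these indices,
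$$\rho_k\le\kappa_q:=\sum_{j\ne0}\operatorname{Cov}(X_0,X_{qj}),$$
and $\kappa_q\to0$ as $q\to\infty$. Apply Theorem 4.2(iii) to the variables indexed by the support of $a^{(r)}$. By Lemma 2.4, the pairs $(M_k(\infty),T_k)$ satisfy the hypotheses of Lemma 6.3 with $v=\kappa_q$. Jensen's inequality then gives
$$\mathbb E\Big\|\sum a_k^{(r)}X_k^*\gamma_k\Big\|_\infty\le\mathbb E\Big\|\sum a_kX_k\gamma_k\Big\|_\infty+C\sqrt{\kappa_q}\,J(a^{(r)}).$$
By symmetrization and Jensen's inequality, the left side is at least $\frac12\mathbb E|X_0|\,R(a^{(r)})$. By (11) we may choose $q$, independently of $a$, so that the last term is at most $\frac14\mathbb E|X_0|\,R(a^{(r)})$. Then
$$R(a)\le\sum_{r=1}^qR(a^{(r)})\le\frac{4q}{\mathbb E|X_0|}\,\mathbb E\Big\|\sum a_kX_k\gamma_k\Big\|_\infty,$$
and (11) completes the proof of (12).

Suppose $J(a)<\infty$. If $a'$ is the restriction of $a$ to $n<|k|\le n'$, then $d_{a'}\le d_a$ and $\|a'\|_2\to0$ as $n\to\infty$. So $J(a')\to0$, uniformly in $n'$. By (12) the symmetric partial sums are Cauchy in mean for the supremum norm. A subsequence therefore converges uniformly almost surely, and its limit is continuous with Fourier coefficients $a_kX_k$.

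Conversely, suppose the series is almost surely the Fourier series of a continuous function. Put $a_k^n=(1-|k|/n)_+a_k$ and $N_n=\|\sum a_k^nX_k\gamma_k\|_\infty$. These are the norms of the Fejér means, so $\sup_nN_n<\infty$ almost surely. Since $\|a^n\|_2\le J(a^n)$, Lemma 2.1 and (12) give
$$\operatorname{Var}N_n\le\sigma^2\|a^n\|_2^2\le(\sigma/c)^2(\mathbb EN_n)^2.$$
By the Paley–Zygmund inequality, $\mathrm P(N_n\ge\mathbb EN_n/2)$ is bounded away from zero. Hence $\mathbb EN_n$ is bounded, and by (12) so is $J(a^n)$. It follows that $\|a\|_2<\infty$ and, by monotone convergence, $J(a)=\lim J(a^n)<\infty$. ∎
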